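# A SHORT PROOF OF THE ROTH–BENEDEK BOUND ON APPROXIMATING SPARSE POLYNOMIALS OVER GF(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of points in $\{0,1\}^n$ is an $\epsilon$-approximation set if any two $t$-sparse polynomials over $GF(2)$ that agree on it differ on less than a fraction $\epsilon$ of the cube. Roth and Benedek proved a lower bound on the size of such sets whose main factor is $(t/\epsilon)^{\gamma(\rho)-o(1)}$, where $\rho=\log t/\log(t/\epsilon)$ and $\gamma$ is defined by an entropy optimization. A short proof of their theorem is given, over its entire range. The cube is cut into parallel subcubes, and the evaluation points are counted in each subcube separately. The proof also raises the exponent to $\rho+(1-\rho)\log_2(3/2)$ for $1/4<\rho<1$. Finally, a factor $\log n$ is obtained without assuming that $\epsilon$ is polynomially small in $n$.

**Key words.** Sparse polynomials; approximation sets; lower bounds; learning of Boolean functions.

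**AMS subject classifications.** 68Q17, 68Q32, 68R05.

**Abbreviated title.** Approximation sets for sparse polynomials.

## I. INTRODUCTION

Every function $f:\{0,1\}^n\to\{0,1\}$ is represented by exactly one multilinear polynomial over $GF(2)$. If this polynomial has at most $t$ monomials, then $f$ is *$t$-sparse*. Call $P\subseteq\{0,1\}^n$ an *$\epsilon$-approximation set* if any two $t$-sparse functions $f_1,f_2$ that agree on $P$ satisfy $\mathrm{Prob}[f_1(\mathbf x)\ne f_2(\mathbf x)]<\epsilon$ for a uniformly chosen $\mathbf x$. Let $L(n,t,\epsilon)$ be the least size of such a set. How large must $L(n,t,\epsilon)$ be?

For $\epsilon\le 2^{-n}$ this is the exact interpolation problem, studied by Clausen et al. [3] and by Roth and Benedek [5]. For general $\epsilon$, the principal result is the lower bound of [5, Theorem 5.1]. That theorem has by far the longest proof in [5], and it is the subject of this note. The algorithmic and NP-completeness results of [5] are independent of it and are not treated here.

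In Section II we state the theorem. Its original proof has three parts. The first is a counting lemma for binary matrices, which extends a result of Seroussi and Bshouty [6]. The second is a three-parameter family of polynomials, whose long and short monomials are counted separately. The third is a constrained optimization of the parameters, with a case analysis that controls an error term.

In Section III we replace these parts by a single observation: if the first $\lfloor\log_2(1/\epsilon)\rfloor-1$ coordinates are fixed to a pattern with $r\le\log_2t$ zeros, then the resulting subcube contains more than $t/2^{r+1}$ points of $P$. The subcubes are disjoint, so these counts add up. The resulting exponent has a closed form, and concavity of the entropy shows that it is at least the exponent of [5]. No result of [5] is used.

Several ingredients have precedents. Products with few complemented variables underlie the interpolation bound of [5, Lemma 2.2]; see also [3]. The indicator of patterns missed by $P$ is the test function in [5, Lemma 5.3], and points are sorted by a block of coordinates in [5, Lemma 5.2]. The closest later argument is that of Bshouty [1, Section 4], who uses disjoint subcubes to obtain lower bounds even for randomized adaptive learners. That argument charges one point to each subcube, which attains the exponent of [5] for $\log t/\log(t/\epsilon)\le 0.276\ldots$. The new step here is to use the indicator of missed patterns *inside one subcube at a time*. Its sparsity is then evident, and each subcube is charged many points.

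In Section IV, which is not needed for the theorem itself, we improve the dependence on $n$. A related bound of the form $(t/\epsilon)^{\Omega(1)}\log n$, for non-adaptive learning with $\epsilon=1/t^{O(1)}$, appears in [2].

## II. BACKGROUND AND STATEMENT OF THE BOUND

All logarithms are to base 2. As in [5], let $H(x)=-x\log x-(1-x)\log(1-x)$ for $0<x\le\frac12$, with $H(0)=0$ and $H(x)=1$ for $\frac12<x\le1$. This function is concave and non-decreasing on $[0,1]$. Put
$$c\triangleq\log(3/2)=0.5849\ldots$$
Since $H(\frac13)=c+\frac13$ and $H'(\frac13)=1$, the tangent at $\frac13$ gives
$$H(x)\le c+x,\qquad 0\le x\le1. \tag{1}$$

We also use the standard estimate [4, Ch. 11]
$$\binom dr\ \ge\ \frac{2^{dH(r/d)}}{d+1},\qquad d\ge1,\quad 0\le r\le d/2. \tag{2}$$
It holds because, for $q=r/d$, the term $\binom drq^r(1-q)^{d-r}$ is the largest of the $d+1$ terms in the expansion of $(q+(1-q))^d$.

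The exponent of Roth and Benedek is defined as follows. Let
$$E(\rho)\triangleq\Big\{(\delta,\mu)\in[0,1]\times[0,\tfrac12]\ \Big|\ H\big((1-\mu)\delta\big)=\rho\big(1+\delta H(\mu)\big)\Big\},$$
and let $\rho_1\triangleq\frac{5-\sqrt5}{10}\approx0.276$ and $\rho_2\triangleq\frac{5+\sqrt5}{10}H\big(\frac{3-\sqrt5}{4}\big)\approx0.509$. Then
$$\gamma(\rho)\triangleq\begin{cases}(1-\rho)\,H\big(\rho/(1-\rho)\big)&\text{if } 0\le\rho\le\rho_1,\\[2pt] \log\frac{1+\sqrt5}{2}=0.6942\ldots&\text{if } \rho_1<\rho\le\rho_2,\\[2pt] \displaystyle\max_{(\delta,\mu)\in E(\rho)}\frac{H(\delta)}{1+\delta H(\mu)}&\text{if } \rho_2<\rho\le1.\end{cases}$$

The following is [5, Theorem 5.1], with its implied constant equal to 1.

**Theorem 2.1.** *For every $\theta>0$ there is a positive integer $\tau$, depending only on $\theta$, with the following property. If $t\ge1$, $0<\epsilon<\frac14$ and $\tau\le t/\epsilon\le2^n$, then, with $\rho=\log t/\log(t/\epsilon)$,*
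$$L(n,t,\epsilon)\ \ge\ (t/\epsilon)^{\gamma(\rho)-\theta}\cdot\log\left[\left(\frac1{n+2-\log(t/\epsilon)}+\sqrt[\tau]{4\epsilon}\right)^{-1}\right]. \tag{3}$$

The proof passes through the simpler exponent
$$\beta(\rho)\triangleq\begin{cases}(1-\rho)\,H\big(\rho/(1-\rho)\big)&\text{if } 0\le\rho\le\frac14,\\[2pt] \rho+c\,(1-\rho)&\text{if } \frac14<\rho\le1.\end{cases}$$

## III. PROOF OF THE LOWER BOUND

Throughout, assume that $t\ge1$, $0<\epsilon<\frac14$ and $t/\epsilon\le2^n$. Write
$$a\triangleq\log t,\qquad b\triangleq\log(1/\epsilon),\qquad h\triangleq\lfloor a\rfloor,\qquad d\triangleq\lfloor b\rfloor-1 .$$
Then $\rho=a/(a+b)$, $d\ge1$, $d+h+1\le n$ and $\epsilon\le2^{-d-1}$.

Fix an $\epsilon$-approximation set $P$ of size $L(n,t,\epsilon)$. For $\mathbf z\in\{0,1\}^d$, let $P_{\mathbf z}$ be the set of points of $P$ that begin with $\mathbf z$. The first lemma is the whole combinatorial part of the proof.

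**Lemma 3.1.** *If $\mathbf z\in\{0,1\}^d$ has exactly $r$ zeros and $r\le h$, then $|P_{\mathbf z}|>2^{h-r}$.*

**Proof.** Let $\mathbf u$ denote the first $d$ variables, and let $\mathbf v$ denote the next $m\triangleq h-r+1$ variables. The indicator of $\mathbf u=\mathbf z$ is
$$\phi_{\mathbf z}(\mathbf u)\triangleq\prod_{i:\,z_i=1}u_i\ \prod_{i:\,z_i=0}(1+u_i),$$
which has $2^r$ monomials. Let $g(\mathbf v)=1$ if no point of $P$ begins with $[\mathbf z\,\mathbf v]$, and let $g(\mathbf v)=0$ otherwise. Like every function of $m$ variables, $g$ has at most $2^m$ monomials.

Thus $f\triangleq\phi_{\mathbf z}\cdot g$ vanishes on $P$ and has at most $2^{r+m}=2^{h+1}$ monomials. Splitting the monomials into two groups of size at most $2^h\le t$ writes $f$ as a sum of two $t$-sparse functions that agree on $P$. Therefore
$$2^{-d-1}\ \ge\ \epsilon\ >\ \mathrm{Prob}[f=1]\ \ge\ 2^{-d}\Big(1-\frac{|P_{\mathbf z}|}{2^m}\Big),$$
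and so $|P_{\mathbf z}|>2^{m-1}=2^{h-r}$. □

We now add up these counts.

**Lemma 3.2.** *We have $L(n,t,\epsilon)\ge(t/\epsilon)^{\beta(\rho)}/(22\,b^2)$.*

**Proof.** Let $p\triangleq\min(\frac13,a/b)$. Since $a/b=\rho/(1-\rho)$ and $H(\frac13)-\frac13=c$, both branches of the definition of $\beta$ read
$$(a+b)\,\beta(\rho)=bH(p)+a-pb. \tag{4}$$

Take $r\triangleq\lfloor pd\rfloor$. Then $r\le pb\le a$, so $r\le h$. The sets $P_{\mathbf z}$ are disjoint, and Lemma 3.1 gives
$$L(n,t,\epsilon)\ \ge\ \binom dr2^{h-r}\ \ge\ \binom dr2^{a-pb-1}. \tag{5}$$

It remains to account for rounding. A concave function with $H(0)=0$ is subadditive, so
$$dH(p)\ \le\ dH(r/d)+dH(1/d)\ \le\ dH(r/d)+\log(ed).$$
By (2) and $b-2<d\le b-1$,
$$\binom dr\ \ge\ \frac{2^{dH(p)}}{e\,d(d+1)}\ \ge\ \frac{2^{bH(p)-2}}{e\,b^2}.$$
Substitute this into (5), and use (4) and $8e<22$. □

The last lemma compares the two exponents.

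**Lemma 3.3.** *For $0\le\rho\le1$ we have $\gamma(\rho)\le\beta(\rho)$.*

**Proof.** For $\rho\le\frac14$ the two functions coincide. For $\frac14<\rho\le\rho_1$, apply (1) with $x=\rho/(1-\rho)$. For $\rho_1<\rho\le\rho_2$,
$$\beta(\rho)>0.276+0.584\cdot0.724>0.698>\gamma(\rho).$$

Now let $\rho>\rho_2$, take any $(\delta,\mu)\in E(\rho)$, and put $D\triangleq1+\delta H(\mu)$. Concavity gives $H(\mu)\ge2\mu$, so by (1),
$$D\ \ge\ 1+2\mu\big(H(\delta)-c\big)\ \ge\ H(\delta)+2\mu(1-c).$$
The second step is the inequality $(1-2\mu)(1-H(\delta))\ge0$. Concavity also gives
$$\rho D\ =\ H\big((1-\mu)\delta\big)\ \ge\ (1-\mu)H(\delta)\ \ge\ H(\delta)-\mu .$$
Adding these two bounds with weights $c$ and $1-c$, we get
$$\beta(\rho)\,D\ \ge\ H(\delta)+\mu(1-c)(2c-1)\ \ge\ H(\delta). \tag{6}$$
Hence $H(\delta)/D\le\beta(\rho)$ at every point of $E(\rho)$. □

**Proof of Theorem 2.1.** Since $n+2-\log(t/\epsilon)>0$, the logarithmic factor in (3) is at most $\frac1\tau\log\frac1{4\epsilon}\le b$. Choose $\tau$ so that $22\log^3x\le x^\theta$ for all $x\ge\tau$. Then $22\,b^3\le(t/\epsilon)^\theta$, and Lemmas 3.2 and 3.3 give
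$$L(n,t,\epsilon)\ \ge\ \frac{(t/\epsilon)^{\gamma(\rho)}}{22\,b^2}\ \ge\ (t/\epsilon)^{\gamma(\rho)-\theta}\cdot b .$$
This implies (3). □

**Remark 3.1.** In fact $\beta(\rho)>\gamma(\rho)$ for all $\frac14<\rho<1$. Inequality (1) is strict for $x\ne\frac13$, and the comparison on $(\rho_1,\rho_2]$ was strict. For $\rho>\rho_2$, the last inequality in (6) is strict unless $\mu=0$, in which case $H(\delta)/D=\rho<\beta(\rho)$. In this range the main factor of the bound is simply
$$(t/\epsilon)^{\beta(\rho)}=t\cdot(1/\epsilon)^{\log(3/2)} .$$
For example, at $t=1/\epsilon$ the exponent rises from $0.694$ to $0.792$. We do not claim that $\beta$ is optimal.

## IV. DEPENDENCE ON THE NUMBER OF VARIABLES

The logarithmic factor in (3) never exceeds $\log(1/\epsilon)$, so it can be of order $\log n$ only when $\epsilon\le n^{-\Omega(1)}$. Applying the usual information-theoretic count (cf. [5, Eq. (7)]) within each subcube removes this restriction.

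**Theorem 4.1.** *If $t\ge1$, $0<\epsilon<\frac14$ and $t/\epsilon\le2^n$, then*
$$L(n,t,\epsilon)\ \ge\ \frac{(t/\epsilon)^{\beta(\rho)}}{44\,\log^3(t/\epsilon)}\cdot\log n .$$
*In particular, $L(n,t,\epsilon)\ge(t/\epsilon)^{\beta(\rho)-\theta}\log n$ once $t/\epsilon$ exceeds a constant depending only on $\theta>0$.*

**Proof.** If $n\le(t/\epsilon)^2$, then $\log n\le2\log(t/\epsilon)$, and the claim follows from Lemma 3.2.

Suppose that $n>(t/\epsilon)^2$. Then $d\le n/2$ and $t\le\sqrt n/2$, so $(n-d)/t\ge\sqrt n$. Let $\mathbf z\in\{0,1\}^d$ have $r\le h$ zeros, and put $s\triangleq2^{h-r}\le t$. Consider the functions $\phi_{\mathbf z}\cdot\ell$, where $\ell$ is a sum of $s$ distinct variables among the last $n-d$.

Each of these functions has $2^h\le t$ monomials and vanishes on $P\setminus P_{\mathbf z}$. Two distinct linear forms differ on half of all inputs, so any two of the functions differ on a fraction $2^{-d-1}\ge\epsilon$ of the cube. Their restrictions to $P_{\mathbf z}$ must therefore be distinct, whence
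$$|P_{\mathbf z}|\ \ge\ \log\binom{n-d}{s}\ \ge\ s\log\frac{n-d}{s}\ \ge\ 2^{h-r}\cdot\tfrac12\log n .$$
Using this in place of Lemma 3.1 in (5) multiplies the bound of Lemma 3.2 by $\frac12\log n$. Since $b^2\le\log^3(t/\epsilon)$, the theorem follows. □
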